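# Optimal Training of Probabilistic Topic Models with a Few Spikes per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) can train topic models by local plasticity, with one neuron per topic and no exchange of parameters. Spikes cost energy, so it matters how much accuracy is lost when only $m$ spikes are allowed per token. This paper determines that loss. The *price* of a learner is its asymptotic excess log-perplexity, upon convergence to the true model, divided by that of maximum likelihood.

We give a local rule, driven by the time of the $m$-th spike, whose price is exactly $1+1/m$ on every positive full-rank pLSI model. With one spike per token, its output is asymptotically a sample from the posterior of smoothed LDA. We then prove a matching lower bound. With $K$ topics, every local learner whose state is its weights has worst-case price at least $(1+1/m)(1-O(K^{-1/3}))$, even with arbitrary spike-generation mechanisms and spikes that carry real numbers. Finally, rules that use only which Poisson neurons fired, including the existing rule for pLSI, have price at least of order $K/m$ on strongly overlapping topics. Their worst-case price is infinite.

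## 1 Introduction

Probabilistic latent semantic indexing (pLSI) (Hofmann 1999) and latent Dirichlet allocation (LDA) (Blei, Ng, and Jordan 2003) explain each token of a corpus by one of $K$ topics. Their standard training algorithms compute the responsibility of each topic for each token. With exact responsibilities, averaged online EM is asymptotically as accurate as maximum likelihood (ML) in regular models (Cappé and Moulines 2009).

A responsibility depends on all topics. On a neuromorphic multi-chip system, the topics reside in different neurons, which communicate by spikes. Nessler et al. (2013) showed how a winner-take-all circuit can learn a mixture model under this constraint: the identity of the firing neuron is a sample from the responsibilities, and it drives a Hebbian update. Xiao, Chen, and Zhu (2018) extended the method to topic models. They analyzed its mean dynamics and compared its perplexity with that of conventional algorithms by simulation. They also reported two obstacles. One spike per token gives noisy updates and slow convergence, and their online networks do not treat the topics in a Bayesian way.

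This leaves a basic question. Is the loss of accuracy a defect of one rule, or is it forced by spike communication? We answer it with three results.

1. **A latency rule.** Each neuron learns from its own firing rate multiplied by the time of the $m$-th spike in the network. This rule needs $1+1/m$ times as many tokens as ML, whatever the number and the overlap of the topics (Theorem 3.5). For $m=1$, the extra noise is exactly that of a posterior sample (Corollary 3.6).
2. **Optimality.** As $K\to\infty$, no activation method and no local rule has a better worst-case factor (Theorem 4.4).
3. **The need for timing.** Every rule that uses the Poisson race but discards the spike times loses an unbounded factor (Theorem 4.5).

Several ingredients come from earlier work. Arrival times in an exponential race are a standard way to estimate a sum (Cohen 1997; Maddison 2016). Exponential weights on observations give the Bayesian bootstrap (Rubin 1981; Newton and Raftery 1994), and Fang, Xu, and Yang (2017) analyze such weights in averaged stochastic gradient descent. Our observation is that the race applies these weights by itself while removing the need to compute responsibilities. The factor $1+1/m$ is familiar from simulated moments (McFadden 1989). Here it is also a lower bound on what communication allows.

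SoftHebb (Moraitis et al. 2021) avoids sampling noise by using real-valued softmax outputs, which require a normalization across neurons. Limits of local learning and of winner-take-all circuits have been studied for other tasks (Baldi and Sadowski 2016; Su, Chang, and Lynch 2019). To our knowledge, the trade-off between spikes and statistical efficiency has not been determined before.

## 2 Preliminary of Topic Models

### 2.1 pLSI and smoothed LDA

There are $V$ words, $D$ documents and $K$ topics, with $3\le K\le\min(V,D)$. The matrices $\Phi=(\phi_{zw})\in\mathbb R^{K\times V}$ and $\Theta=(\theta_{dz})\in\mathbb R^{D\times K}$ have probability vectors as rows. Tokens $x=(w,d)$ arrive independently with probability $\pi_dQ(x)$, where $\pi$ is a fixed positive distribution on documents and

$$Q(w,d)=\sum_{z=1}^K\theta_{dz}\phi_{zw}.$$

We call $(\Phi,\Theta)$ *regular* if both matrices have positive entries and rank $K$. Smoothed LDA adds independent Dirichlet priors on the rows of $\Phi$ and $\Theta$.

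### 2.2 The maximum-likelihood benchmark

The data identify $Q$ but not its factorization. Near a regular model, the possible $Q$ form a manifold of dimension

$$p=K(V+D)-K^2-D .$$

Let $\mathcal S$ be its tangent space at the true $Q$. For functions of a token, put

$$\langle f,f'\rangle=\sum_x\pi_d\,f(x)f'(x)/Q(x).$$

The excess held-out log-perplexity of an estimate $\hat Q$ is

$$\mathcal E(\hat Q)=\sum_x\pi_dQ(x)\log\frac{Q(x)}{\hat Q(x)}=\tfrac12\|\hat Q-Q\|^2+O(\|\hat Q-Q\|^3).$$

Let $e_x$ be the indicator of $x$, and let $\chi(x)$ be the orthogonal projection of $e_x/\pi_d$ onto $\mathcal S$. Since $\langle\chi(x),f\rangle=f(x)/Q(x)$ for $f\in\mathcal S$, the vector $\chi(x)$ has mean zero and identity covariance on $\mathcal S$. The classical expansion of ML in a smooth multinomial model (Birch 1964) is

$$Q_n^{\rm ML}=Q+\frac1n\sum_{t\le n}\chi(x_t)+o_P(n^{-1/2}).\tag{1}$$

Hence $2n\,\mathcal E(Q_n^{\rm ML})$ converges in law to a chi-squared variable with mean $p$.

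## 3 The SNN Algorithms

We first fix the network and define local learners and their price. We then present the latency rule.

### 3.1 Network architecture

We use the network of Xiao, Chen, and Zhu (2018). One-hot word and document layers $\mathbf x^\alpha,\mathbf x^\beta$ feed $K$ topic neurons. Neuron $z$ owns the weights $M_z=(M^\alpha_{z\cdot},M^\beta_{z\cdot})\in\mathbb R^{V+D}$, which encode $\phi_{zw}=\exp M^\alpha_{zw}$ and $\theta_{dz}=\exp M^\beta_{zd}$. On token $x$, define

$$\lambda_z=\exp(M^\alpha_{zw}+M^\beta_{zd}),\qquad \Lambda=\sum_z\lambda_z,\qquad r_z=\lambda_z/\Lambda .$$

A neuron knows its *rate* $\lambda_z$. It does not know its *responsibility* $r_z$.

The weights represent the model $Q_M(w,d)=\Lambda(w,d)/\sum_{w'}\Lambda(w',d)$. Let $H$ be the manifold on which all rows of $\Phi$ and $\Theta$ sum to one. A regular $M$ always means a regular point of $H$.

At such a point, the derivative $Q'$ of $M\mapsto Q_M$ maps $T_MH$ onto $\mathcal S$ and has rank $p$. Its kernel has dimension $K^2+D$ and consists of the changes of basis and the document rescalings:

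$$\delta^\alpha_{zw}=\frac{(X\Phi)_{zw}}{\phi_{zw}},\qquad \delta^\beta_{zd}=t_d-\frac{(\Theta X)_{dz}}{\theta_{dz}},\qquad X\in\mathbb R^{K\times K},\ t\in\mathbb R^D.\tag{2}$$

### 3.2 Activation method

**Definition 3.1.** An *activation method* builds a public *record* for each token. The record starts with a shared random seed, and each neuron also has an independent private seed. All seeds are fresh for each token.

In each round, neuron $z$ proposes a firing time, possibly $\infty$, and a message. These are arbitrary measurable functions of $z$, the token, $\lambda_z$, its seed and the record so far. The neurons with the earliest finite time fire, and their addresses, time and messages are appended. The record ends when all proposals are $\infty$.

The method has *budget* $m$ if the expected number of spikes is at most $m$ for every token and all rates.

This allows non-Poisson neurons, exact timing, lateral interaction and graded spikes. The main example is the *Poisson race*: the neurons fire as independent Poisson processes of rates $\lambda_z$, without messages, until $m$ spikes have occurred. Let $S_z$ be the number of spikes of neuron $z$, and let $\tau$ be the time of the last spike. The addresses are i.i.d. with law $r$, and $\Lambda\tau$ is an independent $\mathrm{Gamma}(m,1)$ variable.

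### 3.3 Online learning SNNs and their price

**Definition 3.2.** A *local learner* consists of an activation method and updates $M_z\leftarrow M_z+\eta_t\psi_z$. Here $\psi_z$ is a function of the token, the record and $M_z$. We write $\psi=(\psi_z)_z$ and require:

- **(L1) No drift at the truth.** If $M\in H$ and the token is drawn from $\pi_dQ_M$, then $\mathbb E\psi=0$.
- **(L2) Topics stay normalized to first order.** If $\sum_w\phi_{zw}=1$, then $\sum_w\phi_{zw}\psi^\alpha_{zw}=0$.
- **(L3) Regularity.** $\mathbb E[\psi_z\mid x]$ is smooth in $M_z$ and the other rates, and $\mathbb E[\psi\psi^\top\mid x]$ is continuous in $M$. Moreover, $\mathbb E[|\psi_z|^4\mid x]$ is bounded uniformly in the other rates and locally uniformly in $M_z$.

The step sizes are $\eta_t=(t+t_0)^{-\gamma}$ with $5/6<\gamma<1$. Write $M(t)$ for the weights before token $x_t$. The output $\hat Q_n$ is the model represented by the average of $M(1),\dots,M(n)$.

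Fix a regular $M$ and draw tokens from $Q=Q_M$. Let $g(\tilde M)$ be the mean update at weights $\tilde M$, and let $J=-g'$.

**Definition 3.3.** The learner is *stable* at $M$ if $M$ lies on a smooth submanifold $\mathcal Z$ with two properties:

- On $\mathcal Z$ we have $g=0$ and $Q_{\tilde M}=Q$.
- At each point of $\mathcal Z$, the matrix $J$ has $\dim\mathcal Z$ zero eigenvalues, counted with algebraic multiplicity, and its other eigenvalues have positive real part.

Let $J^\#$ be the inverse of $J$ on its range and zero on its kernel. Put $R=Q'J^\#$. The *price* is

$$\rho(M)=\frac1p\,\mathbb E\|R\psi\|^2 .$$

We set $\rho(M)=\infty$ if the learner is not stable at $M$.

Stability gives $\ker J=T\mathcal Z\subseteq\ker Q'$, so $RJ=Q'$. The next lemma explains the definition. It is a version of the averaging theorem of Polyak and Juditsky (1992). For gradient fields with a manifold of optima, see Dereich and Kassing (2019).

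**Lemma 3.4.** (Proof in Appendix A.1) *Suppose the learner is stable at $M$. Let $\Omega$ be the event that $M(t)$ converges to a point $M(\infty)\in\mathcal Z$.*

*(i) Let $\varepsilon>0$. If $M(1)$ is close enough to $M$ and $t_0$ is large enough, then with probability at least $1-\varepsilon$ the event $\Omega$ holds and $|M(\infty)-M|\le\varepsilon$.*

*(ii) On $\Omega$, $\sqrt n(\hat Q_n-Q)$ converges stably in law to a centered Gaussian whose covariance is that of $R\psi$ at $M(\infty)$.*

So the limit law of $2n\,\mathcal E(\hat Q_n)$ has mean $p\rho$, with $\rho$ evaluated at $M(\infty)$. A learner of price $\rho$ needs $\rho$ times as many tokens as ML to reach the same perplexity.

### 3.4 Online learning SNN: the latency rule

Consider the Poisson race with the updates

$$\psi^\alpha_{zw}=h_z\big(x^\alpha_w\,e^{-M^\alpha_{zw}}-1\big),\qquad \psi^\beta_{zd}=x^\beta_d\big(h_z\,e^{-M^\beta_{zd}}-1\big).\tag{3}$$

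The Hebbian choice is $h_z=S_z/m$. For $m=1$ it is the ed-SpikePLSI rule of Xiao, Chen, and Zhu (2018), the prior-free form of their ed-SpikeLDA. We change only $h_z$.

> **Algorithm 1 (latency rule).** For each token:
>
> 1. Run the Poisson race until the $m$-th spike, at time $\tau$.
> 2. Every neuron, whether or not it fired, sets $h_z=\lambda_z\tau/m$.
> 3. Every neuron applies the update (3).

Both choices have mean $r_z$, so their mean dynamics are identical. They differ in their noise. For the latency rule,

$$h_z=W\,r_z\quad\text{for all }z,\qquad W=\Lambda\tau/m.\tag{4}$$

The factor $W$ has mean $1$ and variance $1/m$, and its law does not depend on the token or the weights. All neurons share it. The ratios between responsibilities are therefore exact, and only the overall weight of the token is random.

**Theorem 3.5.** (Proof in Appendix A.2) *For every integer $m\ge1$, Algorithm 1 is a local learner with budget $m$. It is stable at every regular $M$, with $\mathcal Z=\{\tilde M\in H:Q_{\tilde M}=Q\}$, and*

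$$\rho(M)=1+\frac1m .$$

*More precisely, with $W_t$ the i.i.d. factors in (4), on $\Omega$ we have*

$$\hat Q_n=Q+\frac1n\sum_{t\le n}W_t\,\chi(x_t)+o_P(n^{-1/2}).\tag{5}$$

**Corollary 3.6.** (Proof in Appendix A.3) *Let $m=1$, and consider smoothed LDA with all Dirichlet parameters at least $1$. On an extension of the probability space there are random models $\tilde Q_n$ with two properties. Given $x_1,\dots,x_n$, the law of $\tilde Q_n$ is exactly the posterior law of $\Theta\Phi$. On $\Omega$,*

$$\hat Q_n-\tilde Q_n=o_P(n^{-1/2}).$$

The posterior has width of order $n^{-1/2}$, so the difference is negligible on the posterior's own scale.

**Remark 1: Locality.** The quantity $\lambda_z\tau$ is the neuron's own rate integrated until the race stops. Computing it needs no signal beyond the spikes that stop the race. No tokens or topic assignments are stored.

**Remark 2: Cost.** The term $-h_z$ in (3) is common to all word synapses of neuron $z$ and can be accumulated in one bias. A token then changes $K$ biases and the $2K$ synapses that it has just read. The running average needs extra registers, but it never feeds back into learning.

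## 4 The Lower Bounds

We first show that every local learner must estimate $1/\Lambda$ without bias. We then bound how well a few spikes can do this.

### 4.1 The form of a local rule

**Lemma 4.1.** (Proof in Appendix A.4) *Consider a local learner and weights $M_z$ with $\sum_w\phi_{zw}=1$ and $\theta_{dz}<1$ for all $d$. There are vectors $c_z(x)$ and $\ell_z(d)$, depending continuously on $M_z$ and on no other weights, such that*

$$\mathbb E[\psi_z\mid x]=\frac{c_z(x)}{\Lambda(x)}+\ell_z(d)\qquad\text{whenever }\sum_{k\ne z}\lambda_k<1-\theta_{dz}.$$

*Moreover, $\sum_d\pi_d\big(\ell_z(d)+\sum_wc_z(w,d)\big)=0$.*

The inequality on the rates holds in a neighborhood of $H$. For $v=(v_z)_z\in\mathbb R^{K(V+D)}$, put $c_v=\sum_zv_z\cdot c_z$ and $\ell_v=\sum_zv_z\cdot\ell_z$. Call $v$ *admissible* at $M$ if

$$v\perp\ker Q',\qquad \sum_wc_v(w,d)=0\quad\text{and}\quad\ell_v(d)=0\quad\text{for all }d.$$

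These are at most $K^2+3D$ linear conditions. For admissible $v$ we have $\mathbb E[v\cdot\psi\mid x]=c_v(x)/Q(x)$.

**Lemma 4.2.** (Proof in Appendix A.5) *Suppose the learner is stable at a regular $M$. Then $v\mapsto c_v$ is injective on admissible vectors. If $v_1,\dots,v_s$ are admissible and the Gram matrix $(\langle c_{v_i},c_{v_j}\rangle)$ has operator norm at most $\beta$, then*

$$\sum_{i=1}^s\mathbb E(v_i\cdot\psi)^2\le\beta\,p\,\rho(M).$$

### 4.2 Arbitrary activation methods

The next lemma says that $m$ spikes explain at most $m$ units of the variance of the number of active neurons. It is an analogue for spikes of the decision-tree inequality of O'Donnell and Servedio (2007). Here every neuron sees its own input for free, and silence can also convey information.

**Lemma 4.3.** (Proof in Appendix A.6) *Fix a token and an activation method with budget $m$. Let $(b_k)_{k\in B}$ be i.i.d. $\mathrm{Bernoulli}(q)$ with $q\le1/2$, and let $N=\sum_kb_k$. Suppose that $\lambda_k$ is a function of $b_k$ for $k\in B$, and that the other rates are fixed. Then every square-integrable function $Y$ of the record satisfies*

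$$\operatorname{Cov}(Y,N)^2\le m\operatorname{Var}(Y).$$

**Theorem 4.4.** (Proof in Appendix A.7) *There is an absolute constant $C$ such that, for all $V,D\ge K\ge3$ and all real $m>0$, every local learner with budget $m$ satisfies*

$$\sup_{M\text{ regular}}\rho(M)\ \ge\ \Big(1+\frac1m\Big)\big(1-CK^{-1/3}\big).$$

The idea is as follows. We make most topics rare and switch each of the others on with a small probability, so that $\Lambda$ is nearly proportional to $N+1$. By Lemma 4.1, the rare topics must estimate $1/(N+1)$ without bias. By Lemma 4.3, any such estimate has relative variance at least about $1/m$. Lemma 4.2 converts this variance into perplexity.

Together with Theorem 3.5, this shows that for integer $m$ the optimal worst-case price tends to $1+1/m$ as $K\to\infty$, uniformly in $V$ and $D$.

### 4.3 The Poisson race

For the Poisson race we can bound the price at each individual model. Call a learner *untimed* if it uses the race and its updates do not depend on the spike times. The Hebbian rule is untimed.

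**Theorem 4.5.** (Proof in Appendix A.8) *Let $M$ be regular, and let $A$ be a set of topics such that $r_z(x)\le\bar r$ for all $z\in A$ and all $x$. Suppose that*

$$\kappa=1-\frac{K^2+3D}{|A|(V+D)}>0 .$$

*(a) Every local learner that uses the Poisson race with $m$ spikes satisfies*

$$\rho(M)\ge\frac{|A|}K\Big(\kappa+\frac{\kappa-\bar r}m\Big).$$

*(b) If the learner is untimed, then*

$$\rho(M)\ge\frac{|A|}K\cdot\frac{\kappa^2}{m\,\bar r}.$$

**Remark 3: Overlapping topics.** Let $A$ contain all topics, and suppose $1\ll K\ll V+D$, so that $\kappa\approx1$. By (a), the latency rule is nearly optimal among race learners at every model with small responsibilities. If $\bar r=O(1/K)$, then by (b) an untimed learner needs $\Omega(K)$ spikes per token to match one timed spike.

**Remark 4: Rare topics.** Let $K\ge6$ and $|A|=K-1$. Then $\kappa>0$, since $(K-1)(V+D)-K^2-3D\ge K(K-5)$. Sending the proportions of the topics in $A$ to zero sends $\bar r$ to zero. So every untimed learner has infinite worst-case price, for every $m$.

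## 5 Conclusions and Future work

For local learners with many topics, $m$ spikes per token cost a factor of $1+1/m$ in data. A Poisson race attains this factor if plasticity uses its duration. With one spike, the network returns an asymptotic posterior sample. Plasticity that uses only the winners can be arbitrarily worse.

The results are asymptotic in the number of tokens, for a fixed set of documents and a correctly specified model. The guarantees for Algorithm 1 hold on the event of convergence to the true model, which we prove likely only from a nearby start. We report no simulations.

The lower bounds concern learners whose state between tokens is their weights. Some memory restriction is necessary, because a neuron with unlimited memory could compute the ML estimate alone. It remains open whether a small amount of auxiliary state lowers the price. It is also open what the price is for a stream of short documents, each seen once.

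## Appendix A: Proofs of the Theoretical Results

### A.1 Proof of Lemma 3.4

Write $\xi_t=\psi(t)-g(M(t))$ for the martingale noise. The constants in this proof depend on the model and the learner.

**Convergence to the manifold.** Fix a point of $\mathcal Z$ and a small closed ball $U$ around it. Choose a smooth compactly supported map $y$ that is a submersion on $U$ and whose zero set in $U$ is $\mathcal Z\cap U$. Since $g$ vanishes on $\mathcal Z$, we can write $g=-\Gamma y$ on $U$ with a smooth matrix $\Gamma$.

At the center, $J=\Gamma y'$. Hence the eigenvalues of $y'\Gamma$ are the nonzero eigenvalues of $J$. Lyapunov's equation gives a positive definite $P$ such that, after shrinking $U$, the function $F=y^\top Py$ satisfies $\nabla F\cdot g\le-cF$ on $U$.

Fix a time $s$ with $s+t_0$ large, and let $\sigma$ be the first $t\ge s$ with $M(t)\notin U$. Put $f_t=\mathbb E[F(M(t));\sigma>t]$. The Hessian of $F$ is bounded, so

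$$f_{t+1}\le(1-c\eta_t)f_t+C\eta_t^2 .$$

Since $\eta_t-\eta_{t+1}=o(\eta_t^2)$, induction gives

$$f_t\le f_s\exp\Big(-c\sum_{s\le j<t}\eta_j\Big)+C'\eta_t .$$

We have $|g|\le C\sqrt F$ on $U$. The inequalities of Minkowski and Doob therefore yield

$$\Big\|\sup_{u\ge t}|M(u\wedge\sigma)-M(t\wedge\sigma)|\Big\|_{L^2}\le C\sum_{j\ge t}\eta_j\sqrt{f_j}+C\Big(\sum_{j\ge t}\eta_j^2\Big)^{1/2}.\tag{6}$$

The right side is $O(t^{1-3\gamma/2})$ as $t\to\infty$. So $M(t)$ converges on $\{\sigma=\infty\}$, and the limit lies in $\mathcal Z$ because $f_t\to0$. For $t=s=1$, the right side is $O(\sqrt{f_1}+t_0^{1-3\gamma/2})$. Chebyshev's inequality gives (i).

**The average.** Countably many events of the form $\{\sigma=\infty\}$ cover $\Omega$, so we work on one of them. In this paragraph, expectations are restricted to that event, and $R,J,Q'$ are evaluated at $M(\infty)$. Put $\Delta_t=M(t)-M(\infty)$. By (6), $\mathbb E|\Delta_t|^2=O(t^{2-3\gamma})$. As $\gamma>5/6$, it follows that $\sum_{t\le n}|\Delta_t|^2=o_P(\sqrt n)$.

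The map $R$ vanishes on $T\mathcal Z=\ker y'$. Thus $\|R\Delta_t\|\le C(|y(M(t))|+|\Delta_t|^2)$, and $\mathbb E\|R\Delta_t\|=O(t^{-\gamma/2})$. Apply $R$ to

$$(\Delta_{t+1}-\Delta_t)/\eta_t=-J\Delta_t+\xi_t+O(|\Delta_t|^2)$$

and sum over $s\le t\le n$. Summation by parts bounds the left side by $O_P(n^{\gamma/2})$. Using $RJ=Q'$ and a Taylor expansion of the output, we obtain

$$\hat Q_n-Q=\frac1n\,R(M(\infty))\sum_{s\le t\le n}\xi_t+o_P(n^{-1/2}).\tag{7}$$

We now use the martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1). It implies that if martingale differences have bounded conditional fourth moments and their conditional covariances converge almost surely, then their sums divided by $\sqrt n$ converge stably to a centered Gaussian with the limiting covariance. Applying it to $\xi_t\mathbf 1\{\sigma>t\}$ proves (ii). ∎

**An adapted form of (7).** Extend $R$ continuously from $\mathcal Z\cap U$ to $U$. For $t\ge u$, split

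$$R(M(\infty))-R(M(t))=[R(M(\infty))-R(M(u))]+[R(M(u))-R(M(t))].$$

Multiply by $\xi_t\mathbf 1\{\sigma>t\}$ and sum over $u\le t\le n$. The first bracket tends to zero as $u\to\infty$ and multiplies a sum of $L^2$ norm $O(\sqrt n)$. The second bracket gives a martingale of $L^2$ norm at most $\varepsilon_u\sqrt n$, where $\varepsilon_u\to0$ by bounded convergence. Hence, on $\{\sigma=\infty\}$,

$$\hat Q_n-Q=\frac1n\sum_{s\le t\le n}R(M(t))\,\xi_t+o_P(n^{-1/2}).\tag{8}$$

### A.2 Proof of Theorem 3.5

Let $\bar\psi(x)=\mathbb E[\psi\mid x]$, which is (3) with $h_z=r_z$. Condition (L2) is immediate. Condition (L3) follows from (4) and $r_z\le1$.

**Along $H$.** Give $H$ the Riemannian metric

$$(\delta,\tilde\delta)=\sum_{z,w}\phi_{zw}\delta^\alpha_{zw}\tilde\delta^\alpha_{zw}+\sum_{z,d}\theta_{dz}\delta^\beta_{zd}\tilde\delta^\beta_{zd}.$$

At any $\tilde M\in H$, the vector $\bar\psi(x)$ is tangent to $H$. For tangent $\delta$,

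$$(\bar\psi(x),\delta)=\sum_zr_z(\delta^\alpha_{zw}+\delta^\beta_{zd})=\partial_\delta\log Q_{\tilde M}(x).\tag{9}$$

So on $H$ the field $g$ is the gradient of $-\mathcal E(Q_{\tilde M})$. It vanishes on $\mathcal Z$, which proves (L1).

Let $G:T_MH\to\mathcal S$ be the restriction of $Q'$. It is onto, and every point of $\mathcal Z$ is regular because $Q$ has rank $K$. Hence $\mathcal Z$ is a manifold with tangent space $\ker G$.

The Hessian of $\mathcal E$ at $M$ is the form $\|G\delta\|^2$, so $J=G^*G$ on $T_MH$. By (9), $\bar\psi(x)=G^*\chi(x)$.

**Across $H$.** Put $\zeta_z^\alpha=\sum_w\phi_{zw}-1$ and $\zeta_d^\beta=\sum_z\theta_{dz}-1$. As Xiao, Chen, and Zhu (2018) observed for the same mean field, (3) gives

$$\nabla\zeta^\alpha_z\cdot g=-\mathbb E[r_z]\,\zeta_z^\alpha,\qquad\nabla\zeta_d^\beta\cdot g=-\pi_d\,\zeta_d^\beta .$$

Differentiating at $M$ shows that the remaining eigenvalues of $J$ are the positive numbers $\mathbb E[r_z]$ and $\pi_d$. So the learner is stable. Since $G$ is onto,

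$$R\bar\psi(x)=G(G^*G)^\#G^*\chi(x)=\chi(x).$$

**The noise.** Let $\nu_d$ equal one on the $K$ synapses of document $d$ and zero elsewhere. By (3) and (4),

$$\psi=W\bar\psi(x)+(W-1)\nu_d .$$

Moving along $\nu_d$ rescales $\theta_d$ and changes neither $r$ nor $Q_M$. Thus $Q'\nu_d=0$ and $g(M+u\nu_d)=\pi_d(e^{-u}-1)\nu_d$. This gives $J\nu_d=\pi_d\nu_d$, and so $R\nu_d=0$. Therefore

$$R\psi=W\chi(x),\qquad \rho(M)=\mathbb EW^2=1+1/m .$$

The identity $R\psi=W\chi$ holds at every point of $\mathcal Z$. The martingale differences $R(M(t))\xi_t-W_t\chi(x_t)$ thus have a conditional variance that is continuous in $M(t)$ and vanishes on $\mathcal Z$. After stopping at $\sigma$, their sum is $o_P(\sqrt n)$. Now (8) gives (5). ∎

### A.3 Proof of Corollary 3.6

**The prior of $Q$.** Take a small chart $u\mapsto Q_u$ around the truth, with a smooth regular factorization $(\Phi_u,\Theta_u)$. Every factorization of $Q_u$ with unit row sums has the form $(X\Phi_u,\Theta_uX^{-1})$, for a unique invertible $X$ with $X\mathbf 1=\mathbf 1$. So $(u,X)$ are smooth coordinates on the factorizations.

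When both factors are nonnegative, their entries lie in $[0,1]$. This bounds $X$ and $X^{-1}$ uniformly in $u$. The prior density of $u$ is therefore the integral, over a fixed compact set of invertible $X$, of the Dirichlet density times a smooth Jacobian.

The integrand is bounded, because the Dirichlet parameters are at least $1$. It is continuous at a given $u$ unless an entry of one factor vanishes, which happens for a null set of $X$. By dominated convergence the density of $u$ is continuous. It is positive, since the integrand is positive near $X=I$.

**Two Gaussian limits.** The sample space is finite and the prior charges every neighborhood of $Q$, so the posterior concentrates in the chart. We apply the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1). For a smooth embedded multinomial model with a prior density that is continuous and positive at the truth, it states that the posterior is asymptotically Gaussian, centered at the ML estimate, with covariance the inverse Fisher information divided by $n$.

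So the posterior law of $\sqrt n(\Theta\Phi-Q_n^{\rm ML})$ converges weakly, in probability, to the standard Gaussian on $\mathcal S$.

By (1) and (5), on $\Omega$,

$$\sqrt n(\hat Q_n-Q^{\rm ML}_n)=n^{-1/2}\sum_{t\le n}(W_t-1)\chi(x_t)+o_P(1).$$

The $W_t$ are independent of the tokens and have variance $1$, and $\chi$ is bounded. By Lindeberg's theorem, the conditional law of the normalized sum given the tokens has the same Gaussian limit.

The Prokhorov distance between the two conditional laws thus tends to zero in probability. By Strassen's theorem, two laws at Prokhorov distance less than $\varepsilon$ can be coupled to differ by at most $\varepsilon$ with probability at least $1-\varepsilon$. Using such a coupling for each of the finitely many values of $(x_1,\dots,x_n)$ defines $\tilde Q_n$. ∎

### A.4 Proof of Lemma 4.1

Fix $M_z$ and one coordinate of $\psi_z$. In this proof, vectors are indexed by the topics $k\ne z$, and $\circ$ is the entrywise product. On the convex set $P_d=\{y>0:\sum_ky_k<1-\theta_{dz}\}$ of other rates, define

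$$F_{wd}(y)=\pi_d\,\Lambda\,\mathbb E[\psi_z\mid x],\qquad \Lambda=\lambda_z+\sum_ky_k .$$

By (L3), this function is smooth and bounded. Condition (L1) says that

$$\sum_{w,d}F_{wd}(\phi_w\circ\theta_d)=0\tag{10}$$

for all positive vectors $\phi_w,\theta_d$ with $\sum_w\phi_w=\mathbf 1$ and $\sum_k\theta_{dk}=1-\theta_{dz}$.

**Second derivatives.** Take distinct words $w,w',w''$ and topics $k,l\ne z$, possibly equal. Move mass of topic $k$ from $w'$ to $w$, and mass of topic $l$ from $w''$ to $w$. Only the terms of word $w$ in (10) depend on both moves. The mixed derivative, multiplied by $\phi_{kw}\phi_{lw}$, gives

$$\sum_dE_d(\phi_w\circ\theta_d)=0,\qquad E_d(y)=y_ky_l\,\partial_k\partial_lF_{wd}(y).$$

The vectors $\theta_d$ vary independently, and $\phi_w$ can be any point of $(0,1)^{K-1}$. So each $E_d(\phi\circ\theta)$ is constant as $\theta$ ranges over its simplex. For $i\ne j$, this means that

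$$y_i\,\partial_iE_d(y)/\theta_i=y_j\,\partial_jE_d(y)/\theta_j$$

for every $y\in P_d$ and every $\theta>y$ in the simplex. The ratio $\theta_i/\theta_j$ is not constant on that set. Hence $\nabla E_d=0$, and

$$\partial_k\partial_lF_{wd}=a_{kl}/(y_ky_l)$$

for constants $a_{kl}$.

**$F_{wd}$ is affine.** As a function of $y_k$ alone, $F_{wd}$ equals $-a_{kk}\log y_k$ plus an affine function. Boundedness as $y_k\to0$ forces $a_{kk}=0$. Then $\partial_k\partial_lF_{wd}$ does not depend on $y_k$, which forces $a_{kl}=0$. So $F_{wd}$ is affine. Call its slopes $s_{wdk}$.

**The slopes.** Moving mass of topic $k$ between two words in (10) gives $\sum_d\theta_{dk}(s_{wdk}-s_{w'dk})=0$. The $\theta_{dk}$ vary independently over intervals, so $s_{wdk}$ does not depend on $w$.

Equation (10) now says that $\sum_{d,k}s_{dk}\theta_{dk}$ is constant. So $s_{dk}$ does not depend on $k$ either. Thus $F_{wd}=\pi_d\big(c_z(x)+\ell_z(d)\Lambda\big)$, which is the claimed form.

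Substitution in (10) gives the last identity of the lemma. Continuity in $M_z$ follows by evaluating the conditional mean at two values of $\Lambda$. ∎

### A.5 Proof of Lemma 4.2

Let $H^\alpha\supset H$ be the manifold on which only the rows of $\Phi$ are required to sum to one, and put $\mathcal T=T_MH^\alpha$. By (L2), $\psi\in\mathcal T$ and $g$ is tangent to $H^\alpha$. Since $g(M)=0$, the space $\mathcal T$ is invariant under $J$. It is also invariant under $J^\#$, which is a polynomial in $J$.

For $\tilde M\in H^\alpha$ near $M$, Lemma 4.1 gives

$$v\cdot g(\tilde M)=\sum_x\pi_d\,c_v(x;\tilde M)\Big(\frac{Q(x)}{\Lambda_{\tilde M}(x)}-1\Big).$$

The bracket vanishes at $M$. So $v\cdot J\delta=\langle c_v,\Lambda'\delta\rangle$ for $\delta\in\mathcal T$, where $\Lambda'$ is the derivative of $\tilde M\mapsto\Lambda_{\tilde M}$.

Let $v$ be admissible. Within each document, $\Lambda'\delta-Q'\delta$ is a multiple of $Q$, and $\sum_wc_v(w,d)=0$. Hence $v\cdot J\delta=\langle c_v,Q'\delta\rangle$. Moreover, $\delta-JJ^\#\delta$ lies in $\ker J\subseteq\ker Q'$ and is therefore orthogonal to $v$. We conclude that

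$$v\cdot\delta=\langle c_v,R\delta\rangle\qquad\text{for all }\delta\in\mathcal T.$$

Taking $\delta=\psi$ gives $\sum_i(v_i\cdot\psi)^2\le\beta\|R\psi\|^2$, which proves the inequality.

If $c_v=0$, then $v$ is orthogonal to $\mathcal T+\ker Q'$. This is the whole space, because diagonal $X$ in (2) rescale the topics. So $v=0$. ∎

### A.6 Proof of Lemma 4.3

Let $T$ be the record, and put $\beta_k=\mathbb E[b_k-q\mid T]$. The *state* of a neuron consists of its private seed and, if it belongs to $B$, its bit.

**Orthogonality.** The states are conditionally independent given $T$. This is the usual product property of communication protocols. It holds given the shared seed. Revealing one more round conditions each neuron only on its own proposal, which is either the recorded time and message, or a later time, or $\infty$ in the final round. So independence is preserved. The number of rounds is finite almost surely, so it holds for the whole record.

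For $k\ne l$ it follows that $\mathbb E\beta_k\beta_l=\mathbb E(b_k-q)(b_l-q)=0$.

**One neuron.** We claim that $\mathbb E\beta_k^2\le\mathbb P(k\text{ fires})$. By Jensen's inequality, we may reveal more than $T$. Reveal the states of all other neurons, and reveal $b_k$ if $k$ fires. Let $\tilde\beta$ be the resulting conditional mean of $b_k-q$.

Condition on the shared seed and the other states, which are independent of $b_k$. Let $u$ be the conditional probability that $k$ fires. If $u\ge q$, then $\mathbb E\tilde\beta^2\le q(1-q)\le u$.

Suppose $u<q$. All runs in which $k$ stays silent produce the same record, so $\tilde\beta$ is constant on them. We have $|\tilde\beta|\le1-q$ and $\mathbb E\tilde\beta=0$, so this constant is at most $u(1-q)/(1-u)$ in absolute value. Therefore

$$\mathbb E\tilde\beta^2\le u(1-q)^2+\frac{u^2(1-q)^2}{1-u}=\frac{u(1-q)^2}{1-u}\le u .$$

Averaging proves the claim.

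We obtain $\operatorname{Var}(\mathbb E[N\mid T])=\sum_k\mathbb E\beta_k^2\le m$. Since $\operatorname{Cov}(Y,N)=\operatorname{Cov}(Y,\mathbb E[N\mid T])$, the Cauchy–Schwarz inequality finishes the proof. ∎

### A.7 Proof of Theorem 4.4

We may assume that $K$ is large and that $\rho^*=\sup_M\rho(M)$ is finite. Put $L=\lceil K^{2/3}\rceil$ and $q=L^{-1/2}$. Split the topics into a set $B$ of size $L$ and its complement $A$.

**The hard models.** Fix a regular pair $(\Phi^0,\Theta^0)$. For $j\in\{0,1\}$, let $\tilde\phi(j)$ give probability $(j+1/L)/(2V)$ to each word $w<V$ and the remaining mass to word $V$. For $b\in\{0,1\}^B$ and $0<\varepsilon<1$, define $M^b\in H$ by

$$\phi_z=\phi_z^0\quad(z\in A),\qquad\phi_k=(1-\varepsilon)\tilde\phi(b_k)+\varepsilon\phi^0_k\quad(k\in B),\qquad\theta_d=(1-\varepsilon)\frac{\mathbf 1_B}L+\varepsilon\theta_d^0 .$$

Suitable $K\times K$ minors are polynomials in $\varepsilon$ that do not vanish at $\varepsilon=1$. So for all small $\varepsilon$, every $M^b$ is regular.

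The weights of the neurons in $A$ do not depend on $b$, and those of $k\in B$ depend only on $b_k$. Put $N=\sum_kb_k$, $Z=1/(N+1)$ and $a=2VL$. As $\varepsilon\to0$, uniformly in $b$,

$$1/Q_{M^b}(w,d)=aZ\,(1+o(1))\qquad\text{for }w<V.\tag{11}$$

**Common test directions.** Let $\mathcal U$ be the space of vectors $v$ that are supported on the neurons in $A$, are admissible at every $M^b$, and satisfy $c_v(V,d)=0$ for all $d$. For $v$ supported on $A$, the functions $c_v$ and $\ell_v$ do not depend on $b$.

Changing $b$ adds multiples of the single vector $\tilde\phi(1)-\tilde\phi(0)$ to rows of $\Phi$. By (2), orthogonality to $\ker Q'$ for all $b$ therefore requires at most one more condition per neuron of $A$ than for $b=0$. Hence

$$s=\dim\mathcal U\ge(K-L)(V+D)-(K^2+3D)-K-D\ge p-(L+3)(V+D).$$

Since $p\ge(K/2-1)(V+D)$, we have $s/p\ge1-O(K^{-1/3})$.

By the injectivity in Lemma 4.2, there is a basis $v_1,\dots,v_s$ of $\mathcal U$ with

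$$\sum_x\pi_d\,c_{v_i}(x)\,c_{v_j}(x)=\delta_{ij}.$$

Put $Y_i=v_i\cdot\psi$. For each token, $Y_i$ is a function of the record, and this function does not depend on $b$.

**An upper bound from the price.** By (11), the Gram matrix of the $c_{v_i}$ at $M^b$ has norm at most $aZ(1+o(1))$. Apply Lemma 4.2, keep only the tokens with $w<V$, and use (11) again for their probabilities. For every $b$ this gives

$$\sum_i\sum_{x:\,w<V}\pi_d\,\mathbb E[Y_i^2\mid x,b]\le(1+o(1))\,a^2Z^2\,p\rho^*.\tag{12}$$

**A lower bound from the spike budget.** Let the $b_k$ be i.i.d. $\mathrm{Bernoulli}(q)$, and hold a token $x$ with $w<V$ fixed. We have $\mathbb E[Y_i\mid x,b]=c_{v_i}(x)/Q_{M^b}(x)$. Taking moments over $b$ and the record, Lemma 4.3 and (11) give

$$\mathbb EY_i^2\ge(\mathbb EY_i)^2+\frac{\operatorname{Cov}(Y_i,N)^2}m=a^2c_{v_i}(x)^2\Big[(\mathbb EZ)^2+\frac{\operatorname{Cov}(Z,N)^2}m+o(1)\Big].$$

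Average (12) over $b$, insert this bound, and let $\varepsilon\to0$. We obtain

$$\rho^*\ge\big(1-O(K^{-1/3})\big)\,\frac{(\mathbb EZ)^2+\operatorname{Cov}(Z,N)^2/m}{\mathbb EZ^2}.\tag{13}$$

**Binomial moments.** Put $\mu=(L+1)q\ge\sqrt L$ and $\omega=(1-q)^{L+1}\le e^{-\mu}$. Then

$$\mathbb EZ=\frac{1-\omega}\mu,\qquad\operatorname{Cov}(Z,N)=1-(Lq+1)\,\mathbb EZ=\omega-\frac{(1-\omega)(1-q)}\mu .$$

For each $j$ we have $\mathbb E\big[\big((N+1)\cdots(N+j)\big)^{-1}\big]\le\mu^{-j}$. Also,

$$Z^2\le\frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}.$$

So $\mathbb EZ^2\le\mu^{-2}(1+3/\mu)$. The fraction in (13) is therefore at least $(1+1/m)(1-O(L^{-1/2}))$, with an absolute constant. Since $L^{-1/2}\le K^{-1/3}$, the theorem follows. ∎

### A.8 Proof of Theorem 4.5

We may assume that the learner is stable at $M$. Put $n_A=|A|(V+D)$. The admissible vectors supported on $A$ form a space of dimension $s\ge\kappa n_A$. By Lemma 4.2, it has a basis $v_1,\dots,v_s$ for which the $c_{v_i}$ are orthonormal. The vector $Y=(v_i\cdot\psi)_{i\le s}$ then satisfies $\mathbb E|Y|^2\le p\rho(M)$.

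Write $Y=\sum_zB_z\psi_z$, where $B_z$ is an $s\times(V+D)$ matrix that vanishes for $z\notin A$. Let $\Pi_z$ be the orthogonal projection onto the range of $B_z$. Put

$$a_z(x)=B_zc_z(x)/Q(x),\qquad a=\sum_za_z=\mathbb E[Y\mid x].$$

Orthonormality says that $\mathbb E[aa^\top]=I_s$. Hence

$$\mathbb E|a|^2=s,\qquad\sum_z\mathbb E|\Pi_za|^2\le n_A.\tag{14}$$

Given the token, the record of the race has likelihood $\prod_k\lambda_k^{S_k}e^{-\Lambda\tau}$. The score for $\log\lambda_k$ is $\zeta_k=S_k-\lambda_k\tau$. These scores are centered and uncorrelated, with variances $mr_k$. By Bessel's inequality,

$$\mathbb E[|Y|^2\mid x]\ge|a|^2+\sum_k\frac{|\operatorname{Cov}(Y,\zeta_k\mid x)|^2}{mr_k}.\tag{15}$$

For $k\ne z$, the update $\psi_z$ depends on $\lambda_k$ only through the law of the record. Differentiating the identity of Lemma 4.1 in $\log\lambda_k$ gives

$$\operatorname{Cov}(B_z\psi_z,\zeta_k\mid x)=-r_ka_z\qquad(k\ne z).\tag{16}$$

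**Part (a).** The projection $I-\Pi_k$ removes both $B_k\psi_k$ and $a_k$. So (16) gives

$$(I-\Pi_k)\operatorname{Cov}(Y,\zeta_k\mid x)=-r_k(I-\Pi_k)a.$$

By (15),

$$\mathbb E[|Y|^2\mid x]\ge|a|^2+\frac1m\sum_kr_k\big(|a|^2-|\Pi_ka|^2\big).$$

Recall that $\Pi_k=0$ for $k\notin A$. Taking expectations and using (14), we get $p\rho(M)\ge s+(s-\bar r\,n_A)/m$. Since $p\le K(V+D)$, part (a) follows.

**Part (b).** An untimed update is independent of $\tau$ given the token, and $\sum_k\zeta_k=m-\Lambda\tau$. So the covariances of $B_z\psi_z$ with the $\zeta_k$ sum to zero. With (16), this gives $\operatorname{Cov}(B_z\psi_z,\zeta_z\mid x)=(1-r_z)a_z$. Therefore $\operatorname{Cov}(Y,\zeta_k\mid x)=a_k-r_ka$, and (15) becomes

$$\mathbb E[|Y|^2\mid x]\ge\Big(1-\frac1m\Big)|a|^2+\frac1m\sum_{k\in A}\frac{|a_k|^2}{r_k}\ge\frac1{m\bar r}\sum_{k\in A}|a_k|^2 .$$

By (14) and the Cauchy–Schwarz inequality,

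$$s=\sum_k\mathbb E[a_k\cdot\Pi_ka]\le\Big(n_A\sum_k\mathbb E|a_k|^2\Big)^{1/2}.$$

Hence $p\rho(M)\ge s^2/(m\bar r\,n_A)\ge\kappa^2n_A/(m\bar r)$. Dividing by $p\le K(V+D)$ proves part (b). ∎
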